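# Nonlinear Inversion of the Radon Transform in Its Best Singular System

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho showed that linear windowing of the singular value decomposition (SVD) is inferior to shrinkage of the wavelet-vaguelette decomposition (WVD) for recovering spatially inhomogeneous objects. We determine how far this lower bound extends to *nonlinear* use of the SVD. We study the Radon transform on the unit ball of $\mathbb R^d$, $d\ge2$, with the usual weighted white noise, objects supported in a cube inside the ball, and $L^2$ loss on the ball. The singular values are highly multiple, so there are many singular systems, and the choice among them changes the rate of convergence.

Over Besov balls with $p<2$ and smoothness $\sigma>d(1/p-1/2)$, we find, up to logarithmic factors, the best rate attainable by coordinatewise or windowed shrinkage in any singular system. It lies strictly between the linear and minimax rates. One system, built from beams, attains it. The classical Zernike system in the plane attains only the linear rate.

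For indicators of sets with uniformly $C^2$ boundary, the best such rate is $\epsilon^{4/(3d+1)}$, up to a logarithmic factor. WVD shrinkage with compactly supported wavelets cannot do better than $\epsilon^{2/(2d-1)}$. Thus for $d\ge4$, thresholding an exact SVD outperforms the WVD on objects with edges.

**Keywords.** Singular Value Decomposition, Wavelet-Vaguelette Decomposition, Radon Transform, Nonlinear Shrinkage, Besov Spaces, Edges, Gaussian Beams, Eigenfunction Estimates.

## 1 Introduction

Consider the recovery of a function $f$ of $d$ variables from a record of its Radon transform $Kf$ in white noise of level $\epsilon$. Donoho [7] compared two methods. One expands the data in the singular functions of $K$ and multiplies the coefficients by fixed weights. The other expands the data in the WVD and thresholds the coefficients. Over sufficiently smooth Besov classes with $p<2$, the second attains the minimax rate and the first does not.

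The methods differ both in the basis and in the use of nonlinearity, and the lower bound of [7] covers only linear estimates. We ask what happens if we keep the SVD and allow nonlinearity.

### 1.1 Shrinking the SVD

Let $(e_\nu)$ be an orthonormal basis of eigenfunctions of $K^*K$, with eigenvalues $k_\nu^2$. We call this a *singular system*. With ideal weights, the risk is comparable to
$$\sum_\nu\min\big(\langle f,e_\nu\rangle^2,\ \epsilon^2/k_\nu^2\big).$$
Section 1.2 of [7] observes that in circular deconvolution this sum is large when $f$ has a jump, and suggests that the difficulty is general. Section 1.5 adds that one basis cannot, in general, diagonalize both the operator and the smoothness class.

In tomography there is a freedom that circular deconvolution lacks. The $m$-th singular value has multiplicity of order $m^{d-1}$, and each singular subspace may be given any orthonormal basis. Linear filters that depend only on the singular value are unaffected by this choice. Thresholding depends on it.

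### 1.2 Besov Classes

Let $f$ lie in a ball of $B^\sigma_{p,q}$, $0<p<2$, with support in a cube inside the unit ball. Put
$$\alpha=\frac{d-1}2,\qquad \gamma=\frac1p-\frac12,\qquad s=\sigma-d\gamma,$$
and assume $s>0$. For $0\le\beta\le d$ define
$$r(\beta)=\min\left\{\frac{\sigma-\beta\gamma}{\sigma-\beta\gamma+\alpha+d/2},\ \ \frac{s}{s+\alpha+\beta/2}\right\}.\tag{1}$$
This is strictly decreasing in $\beta$. Its endpoints are known: $\epsilon^{2r(0)}$ is the minimax rate, up to logarithms, and $\epsilon^{2r(d)}$ is the linear rate (see Section 4.4).

We show that nonlinear SVD methods realize two intermediate values. The best singular system gives $\beta=(d+1)/2$. Arbitrary processing of each singular subspace by itself gives $\beta=1$. For the Bump Algebra $B^2_{1,1}$ in the plane, the tomographic example of [7], the risks are $(\epsilon^2)^r$ up to logarithms, with the following exponents.

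| Method | $\beta$ | $r$ |
|---|---|---|
| Linear estimates [7]; shrinkage in the Zernike system | $2$ | $4/10$ |
| Shrinkage in the best singular system | $3/2$ | $4/9$ |
| Best rule acting on each singular subspace separately | $1$ | $4/8$ |
| WVD shrinkage, which is minimax [7] | $0$ | $4/7$ |

### 1.3 Edges

Discontinuous objects were a main motivation for the WVD. For indicators of sets with uniformly $C^2$ boundary, we show that the best singular system gives risk $\epsilon^{4/(3d+1)}$, up to a logarithm. WVD shrinkage gives at best $\epsilon^{2/(2d-1)}$. The exponents agree in dimension three, and in higher dimensions the SVD has the larger one.

### 1.4 Contents

Sections 2 and 3 describe the singular subspaces and construct the system of beams. Section 4 states the main results, and Sections 5, 6 and 7 prove them. Section 8 treats other operators, limitations, and earlier work.

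## 2 Singular Subspaces of the Radon Transform

Throughout, $d\ge2$ and $n=d-1$. We write $B$ for the unit ball and $S$ for the unit sphere. We fix $\rho<1$ and a closed cube $Q$ in the interior of $B_\rho=\{|x|\le\rho\}$. Bases are real. The letter $J$ denotes an integer that may be taken as large as we wish. Constants in $\lesssim$ and $\asymp$ may depend on $J$ and on the fixed parameters. They never depend on $\epsilon$, the degree, the scale, or the choice of singular system.

Define $K:L^2(B)\to L^2([-1,1]\times S)$ by
$$Kf(u,\theta)=(1-u^2)^{-n/4}\int_{x\cdot\theta=u}f .$$
Let $V_m$ be the space of polynomials of degree $m$ that are orthogonal in $L^2(B)$ to those of lower degree, and let $P_m$ be the projection on it. Its dimension is $\binom{m+n}{n}\ge m^n/n!$. Let $G_m$ be the orthonormal (Gegenbauer) polynomials for the weight $(1-u^2)^{n/2}$.

We use the classical SVD [6], in the form given in [13, Theorem 2.1 and (2.5)]:
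$$K^*K=\sum_m k_m^2P_m,\qquad k_m^2=\frac{2^d\pi^{d-1}}{(m+1)\cdots(m+d-1)}\asymp(m+1)^{-2\alpha}.$$
Moreover, the maps
$$U_mf(\theta)=k_m^{-1}\int_Bf(x)\,G_m(x\cdot\theta)\,dx\quad\text{satisfy}\quad U_m^*U_m=P_m.\tag{2}$$
The function $U_mf\in L^2(S)$ has the parity of $m$. A singular system is exactly a choice of orthonormal basis in each $V_m$.

The operator $\mathcal L=-\operatorname{div}\big((I-xx^T)\nabla\big)$ is symmetric on polynomials and multiplies leading terms of degree $m$ by $m(m+d)$. Hence $\mathcal L=m(m+d)$ on $V_m$, and
$$\sum_m m(m+d)\|P_mg\|_2^2=\langle\mathcal Lg,g\rangle\le\|\nabla g\|_2^2,\qquad g\in C_c^2(B).\tag{3}$$

**Lemma 1.** *For $m\ge1$ and $|u|\le\rho$, each of $G_m$ and $m^{-1}G_m'$ can be written as $\sum_\pm a_\pm(u)e^{\pm\mathrm im\arccos u}$ with $\|a_\pm\|_{C^J}\lesssim1$.*

**Proof.** For every $A$, Darboux's expansion [18, §8.21] writes $G_m$ as such a sum plus a remainder $O(m^{-A})$, with amplitudes bounded in every $C^k$. By Markov's inequality, the derivative of order $J+2$ of the remainder grows at most like a power of $m$ that does not depend on $A$. For large $A$, interpolation makes the remainder $O(m^{-J-1})$ in $C^{J+1}$. It can then be absorbed in $a_+$. Differentiating gives the second claim. ∎

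In particular, (2) gives
$$\|P_mg\|_2\lesssim(m+1)^{n/2}\|g\|_1\qquad\text{if }\operatorname{supp}g\subset B_\rho.\tag{4}$$

The next lemma limits the concentration of any singular function. Put $\beta_*=(d+1)/2$.

**Lemma 2.** *Let $\bar p=2(d+1)/(d-1)$. Every unit vector $e\in V_m$, $m\ge1$, satisfies*
$$\|e\|_{L^{\bar p}(B_\rho)}\lesssim m^{1/\bar p}=m^{(d-\beta_*)(1/2-1/\bar p)}.$$

**Proof.** Sogge [16] proved that on a closed Riemannian $d$-manifold, $\|u\|_{\bar p}\lesssim(1+\mu)^{1/\bar p}\|u\|_2$ whenever the spectrum of $u$ for $\sqrt{-\Delta}$ lies in $[\mu,\mu+1]$. Summing over unit intervals with the Cauchy–Schwarz inequality gives, for all smooth $u$ and $\mu\ge1$,
$$\|u\|_{\bar p}\lesssim\mu^{1/\bar p}\big(\|u\|_2+\mu^{-1}\|(\Delta+\mu^2)u\|_2\big).$$
Parametrize the upper half of the $d$-sphere by $x\in B$. Its Laplacian is then $\Delta=-\mathcal L+x\cdot\nabla$. Take $\mu^2=m(m+d)$ and $u=\chi e$, where $\chi\in C_c^\infty(B)$ equals one on $B_\rho$. Since $\int_B\nabla e\cdot(I-xx^T)\nabla e=\mu^2$, we have $\|\nabla e\|_{L^2(\operatorname{supp}\chi)}\lesssim\mu$. Thus $\|(\Delta+\mu^2)u\|_2\lesssim\mu$, and the lemma follows. ∎

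## 3 A Singular System of Beams

We first build a redundant frame for $V_m$ whose elements concentrate in tubes of width $m^{-1/2}$. We then convert it to an orthonormal basis, at negligible cost on $B_\rho$.

### 3.1 Wave Packets on the Sphere of Directions

Fix $\kappa>1$ with $\kappa^{4n+1}\rho^n<1$. Choose finitely many smooth charts $\Theta_a$ from balls of $\mathbb R^n$ into $S$, with $\|D\Theta_a\|,\|D\Theta_a^{-1}\|\le\kappa$. Choose smooth functions $\chi_a$, compactly supported in their images, such that
$$\sum_a\big(\chi_a(\theta)^2+\chi_a(-\theta)^2\big)=2,\qquad\sum_a|\operatorname{supp}\chi_a|\le\kappa|S|/2 .$$
To obtain these, cut a closed hemisphere into small pieces. For each piece take a bump that is positive on it and supported very near it, and then normalize.

Fix also $\zeta\in C_c^\infty((0,\kappa)^n)$ with $\sum_{l\in\mathbb Z^n}\zeta(t-l)^2=1$. Let $m$ be large. A *cell* is a pair $\tau=(a,l)$ for which the support of $\zeta(\sqrt m\,t-l)$ meets that of $\chi_a\circ\Theta_a$. Put $t_\tau=l/\sqrt m$ and $\theta_\tau=\Theta_a(t_\tau)$.

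Write $\operatorname{cas}=\cos+\sin$, and let $|\Theta_a'|$ be the Jacobian. For $i=(\tau,\xi)$ with $\xi\in(2\pi/\kappa)\mathbb Z^n$, define
$$g_i(\Theta_at)=\kappa^{-n/2}m^{n/4}\,|\Theta_a'(t)|^{-1/2}\chi_a(\Theta_at)\,\zeta(\sqrt m\,t-l)\operatorname{cas}(\sqrt m\,\xi\cdot t).$$
Parseval's identity on cubes of side $\kappa/\sqrt m$ gives $\sum_i\langle h,g_i\rangle^2=\sum_a\int_S\chi_a^2h^2$. This equals $\|h\|_2^2$ when $h$ is even or odd.

### 3.2 Backprojection

The *beams* are
$$b_i(x)=U_m^*g_i(x)=k_m^{-1}\int_SG_m(x\cdot\theta)\,g_i(\theta)\,d\theta .$$
They lie in $V_m$, and by (2),
$$\sum_i\langle f,b_i\rangle^2=\|P_mf\|_2^2.\tag{5}$$
For $x\in B_\rho$ put
$$\Xi_\tau(x)=\sqrt m\,\nabla_t\arccos\big(x\cdot\Theta_a(t)\big)\big|_{t=t_\tau},\qquad E_i(x)=\sum_\pm\big(1+|\xi\pm\Xi_\tau(x)|\big)^{-J}.$$
The gradient of $\theta\mapsto\arccos(x\cdot\theta)$ on $S$ has squared length $(|x|^2-(x\cdot\theta)^2)/(1-(x\cdot\theta)^2)\le|x|^2$. Consequently
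$$|\Xi_\tau(x)|\le\kappa\rho\sqrt m,\qquad|\Xi_\tau(x)-\Xi_\tau(x')|\lesssim\sqrt m\,|x-x'|,\tag{6}$$
the second bound following from smoothness in $x$.

**Lemma 3.** *On $B_\rho$ we have $|b_i|+m^{-1}|\nabla b_i|\lesssim m^{n/4}E_i$.*

**Proof.** Insert Lemma 1 and substitute $t=t_\tau+z/\sqrt m$. By Taylor's formula, $m\arccos(x\cdot\Theta_at)$ equals a constant, plus $\Xi_\tau(x)\cdot z$, plus a function of $z$ with bounded derivatives of every order. So $b_i(x)$ is $k_m^{-1}m^{-n/4}\asymp m^{n/4}$ times a sum of four integrals
$$\int a(z)\,e^{\mathrm i(\pm\xi\pm\Xi_\tau(x))\cdot z}\,dz,$$
where $a$ is supported in $[0,\kappa]^n$ and bounded in $C^J$. Integrate by parts. For the gradient, replace $G_m$ by $\theta\,m^{-1}G_m'$. ∎

### 3.3 Orthonormalization

Retain the indices with $|\xi|\le\kappa^2\rho\sqrt m$. There are at most $(1+o(1))\kappa^{n+1}m^{n/2}|S|/2$ cells. Each has $(1+o(1))\,v_n(\kappa^3\rho\sqrt m/2\pi)^n$ retained frequencies, where $v_n$ is the volume of the unit ball of $\mathbb R^n$. Since $|S|v_n=2(2\pi)^n/n!$, the number retained is at most
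$$(1+o(1))\,\kappa^{4n+1}\rho^n\,m^n/n!.$$
This is less than $\dim V_m$ for all $m\ge m_0$, say. Add dummy indices, with $b_i=0$, to obtain a set $I_m$ of exactly $\dim V_m$ indices.

**Theorem 1.** *There are orthonormal bases $(e_{m,i})$ of the spaces $V_m$, depending only on $d$ and $\rho$, with the following properties.*

*(a) For $m\ge m_0$ and $i\in I_m$, $\ \sup_{B_\rho}|e_{m,i}-b_i|\lesssim m^{-J}$.*

*(b) For every $p>0$, every $m\ge1$, and every cube $I$ of side at most $2m^{-1/2}$,*
$$\sum_i\sup_{I\cap B_\rho}|e_{m,i}|^p\lesssim m^{n/2+np/4}.$$

**Proof.** For $m<m_0$ take any basis. For $m\ge m_0$ define $A:V_m\to\mathbb R^{I_m}$ by $Ah=(\langle h,b_i\rangle)_{i\in I_m}$. By (5), $A$ is a contraction between spaces of equal dimension. Write its polar decomposition as $A=O|A|$ with $O$ orthogonal. Let $e_{m,i}$ be the images under $O^*$ of the coordinate vectors.

Since $(1-t)^2\le1-t^2$ on $[0,1]$,
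$$\|Oh-Ah\|^2=\|(I-|A|)h\|^2\le\|h\|^2-\|Ah\|^2=\sum_{i\ \rm discarded}\langle h,b_i\rangle^2 .$$
Take for $h$ the reproducing kernel of $V_m$ at $x\in B_\rho$. This gives
$$\sum_{i\in I_m}|e_{m,i}(x)-b_i(x)|^2\le\sum_{i\ \rm discarded}b_i(x)^2 .$$
For a discarded index, (6) gives $|\xi\pm\Xi_\tau(x)|\ge(1-1/\kappa)|\xi|$, and $|\xi|\gtrsim\sqrt m$. By Lemma 3 the right side is smaller than any power of $m$. This proves (a).

By (6), $E_i$ varies by a bounded factor on $I\cap B_\rho$. If $Jp>n$, then $\sum_\xi E_i^p\lesssim1$ in each of the $O(m^{n/2})$ cells. Now (b) follows from (a) and Lemma 3. ∎

We call $(e_{m,i})$ the *beam system*. It is an exact singular system of $K$.

## 4 Inversion from Noisy Data

We observe $Y=Kf+\epsilon W$, where $W$ is white noise on $[-1,1]\times S$. The risk is $E\|\hat f-f\|^2_{L^2(B)}$. All risk bounds are for sufficiently small $\epsilon$.

### 4.1 Form of the Estimators

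In a singular system $(e_\nu)$, the data are equivalent to
$$y_\nu=f_\nu+\delta_\nu z_\nu,\qquad f_\nu=\langle f,e_\nu\rangle,$$
with independent standard normal $z_\nu$. The noise level $\delta_\nu$ equals $\delta_m=\epsilon/k_m$ when $e_\nu\in V_m$.

An **SVD rule** is an estimator $\sum_\nu\hat f_\nu e_\nu$ of either of two kinds.

- *Coordinatewise:* $\hat f_\nu$ is an arbitrary measurable function of $y_\nu$.
- *Windowed:* $\hat f_\nu=w_\nu y_\nu$, where $w_\nu\in[0,1]$ may depend on all the data.

The second kind includes block thresholding and thresholds chosen from the data. Our lower bounds hold even if $w_\nu$ depends on $f$. The singular system may depend on $\epsilon$ and on the function class, but not on the data.

A **subspace rule** is an estimator for which each $P_m\hat f$ is an arbitrary measurable function of $\sum_{e_\nu\in V_m}y_\nu e_\nu$. This notion does not depend on the singular system.

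Fix an orthonormal basis of compactly supported tensor-product wavelets of class $C^M$, $M\ge2$. Let $(\psi_\lambda)_{\lambda\in\Lambda}$ be those whose supports meet $Q$. We count the scaling functions as part of the coarsest level, and take that level fine enough that all these functions are supported in $B_\rho$. Write $a_\lambda=\langle f,\psi_\lambda\rangle$, and let $a_j$ be the vector of coefficients at level $j$.

A **WVD rule** is an estimator $\sum_\Lambda w_\lambda y_\lambda\psi_\lambda$. Here $y_\lambda$ is a linear statistic that is unbiased for $a_\lambda$ whenever $\operatorname{supp}f\subset Q$, and $w_\lambda\in[0,1]$ may depend on all the data. This includes the procedure of [7], with any thresholds.

### 4.2 Besov Classes

Let $0<p<2$, $0<q\le\infty$, $s=\sigma-d\gamma>0$, and $M\ge\sigma+2$. Let $\mathcal F$ consist of the functions supported in $Q$ with
$$\big\|\big(2^{js}\|a_j\|_p\big)_j\big\|_q\le C .$$

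**Theorem 2.** *Let $r(\beta)$ be given by (1), and let $\beta_*=(d+1)/2$.*

*(a) Every SVD rule, in every singular system, has maximum risk over $\mathcal F$ at least a constant times $\epsilon^{2r(\beta_*)}$. Suitably tuned soft thresholding in the beam system has maximum risk $O(\epsilon^{2r(\beta_*)})$ if $s>(2\alpha+\beta_*)\gamma$, and $O(\epsilon^{2r(\beta_*)}\log^2(1/\epsilon))$ otherwise.*

*(b) The minimax risk over $\mathcal F$ among subspace rules lies between constant multiples of $\epsilon^{2r(1)}/\log(1/\epsilon)$ and $\epsilon^{2r(1)}\log^2(1/\epsilon)$.*

*(c) Let $d=2$. The minimax risk over $\mathcal F$ among SVD rules in the Zernike system is of exact order $\epsilon^{2r(2)}$.*

The Zernike system consists of the normalized functions $U_m^*\cos l\vartheta$ and $U_m^*\sin l\vartheta$, where $\vartheta$ is the polar angle on $S$, $0\le l\le m$ and $l\equiv m \pmod 2$. The sine is omitted when $l=0$.

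### 4.3 Objects with Edges

Let $\mathcal E$ consist of the indicators of sets $D=\{F>0\}\subset Q$, where
$$\|F\|_{C^2(\mathbb R^d)}\le A,\qquad|F|+|\nabla F|\ge1/A .$$
The constant $A$ is fixed and sufficiently large, depending on $Q$.

**Theorem 3.**

*(a) Suitably tuned soft thresholding in the beam system has maximum risk over $\mathcal E$ of order at most $(\epsilon^2\log(1/\epsilon))^{2/(3d+1)}$.*

*(b) Every SVD rule in every singular system, and every subspace rule, has maximum risk over $\mathcal E$ at least a constant times $\epsilon^{4/(3d+1)}$.*

*(c) Every WVD rule has maximum risk over $\mathcal E$ at least a constant times $\epsilon^{2/(2d-1)}$.*

For $d\ge4$ we have $4/(3d+1)>2/(2d-1)$. In those dimensions the estimator in (a) beats every WVD rule by a power of $\epsilon$.

### 4.4 Interpretation

The weight in $K$ is bounded above and below for $|u|\le\rho$, and the remaining data carry no information about $f$. So our model and the unweighted model of [7] can be simulated from each other after changing $\epsilon$ by a constant factor. They have the same minimax and linear rates.

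Theorem 4 of [7] identifies these rates as $\epsilon^{2r(0)}$ and $\epsilon^{2r(d)}$ when $s>2\alpha\gamma$. It is stated for $d\le2$; see [15] for the Radon WVD in general dimension, and [11] for the second branch of $r(0)$. We use these facts only for comparison.

The exponents have a simple source. A wavelet at scale $1/N$ meets about $N$ singular subspaces, and about $N^{n/2}$ beams in each. It therefore occupies $N^{\beta_*}$ coordinates, out of the $N^d$ available. An edge at the same scale occupies $N^{d-1}$ wavelets, but again only $N^{\beta_*}$ beams. The second count is the smaller exactly when $d>3$.

## 5 Sparsity in the Beam System

### 5.1 Besov Classes

For dyadic $N\ge1$ let $\Pi_N=\sum_{N\le m<2N}P_m$. Let $f^{[N]}$ be the vector of beam-system coefficients of $f$ with $N\le m<2N$. Fix an integer $k$ with $\sigma<2k\le M$, and put $\mu_j=\min\{1,(2^j/N)^{2k}\}$.

Suppose $g=\sum_\Lambda c_\lambda\psi_\lambda$ has level-$j$ part $g_j$. Then $\|\Pi_Ng_j\|_2\le N^{-2k}\|\mathcal L^kg_j\|_2$ and $\|\mathcal L^kg_j\|_2\lesssim2^{2jk}\|c_j\|_2$. Hence
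$$\|\Pi_Ng\|_2\lesssim\sum_j\mu_j\|c_j\|_2.\tag{7}$$

**Lemma 4.** *For $f\in\mathcal F$ we have $\|\Pi_Nf\|_2\lesssim N^{-s}$ and $\|f^{[N]}\|_p\lesssim N^{-s+\beta_*\gamma}$.*

**Proof.** The first bound follows from (7) and $\|a_j\|_2\le\|a_j\|_p\lesssim2^{-js}$.

For the second, let $I$ range over the dyadic cubes of side $1/N$, and put $|g|_p=(\sum_I\|g\|_{L^2(I)}^p)^{1/p}$. We claim that for $g$ supported in $B_\rho$,
$$\|g^{[N]}\|_p\lesssim N^{\beta_*\gamma}|g|_p.\tag{8}$$
If $g$ is a unit vector supported in a single cube, then $\|g\|_1\le N^{-d/2}$, and Theorem 1(b) gives
$$\|g^{[N]}\|_p^p\lesssim N\cdot N^{-dp/2}\cdot N^{n/2+np/4}=N^{\beta_*(1-p/2)} .$$
The $p$-triangle inequality now proves (8) for $p\le1$. For $1<p<2$, write $g=\sum_Ic_Ig_I$ with unit vectors $g_I$ supported in $I\cap B_\rho$. The matrix $(c_I)\mapsto g^{[N]}$ has norm $O(N^{\beta_*/2})$ on $\ell^1$ and at most one on $\ell^2$. Interpolation gives (8).

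Let $f_j$ be the level-$j$ part of $f$. If $2^j\ge N$, each wavelet meets boundedly many cubes, so $|f_j|_p\lesssim\|a_j\|_p$. If $2^j<N$, each meets $O((N/2^j)^d)$ cubes, and
$$|\mathcal L^kf_j|_p\lesssim2^{2jk}(N/2^j)^{d\gamma}\|a_j\|_p .$$
In the second case use $\langle f_j,e\rangle=(m(m+d))^{-k}\langle\mathcal L^kf_j,e\rangle$ for $e\in V_m$. Then (8) gives
$$\|f_j^{[N]}\|_p\lesssim N^{-s+\beta_*\gamma}\min\big\{(N/2^j)^s,\ (2^j/N)^{2k-\sigma}\big\}.$$
Sum over $j$. ∎

### 5.2 Surface Patches

A *patch of size $\eta$* is a measure $\mu$ on $B_\rho$ of the form
$$\int h\,d\mu=\int h\big(x_0+\eta Tz+\eta^2X(z)\big)\,\varphi(z)\,dz .$$
Here $x_0\in B_\rho$, the map $T:\mathbb R^n\to\mathbb R^d$ is a linear isometry, and $\varphi$ is supported in a fixed ball. All derivatives of $X$ and $\varphi$ are bounded independently of $\eta$.

**Lemma 5.** *Let $\mu$ be such a patch and let $1\le m\le A_1\eta^{-2}$. With constants depending on $A_1$,*
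$$\Big|\int G_m(x\cdot\theta)\,d\mu\Big|+m^{-1}\Big|\int G_m'(x\cdot\theta)\,d\mu\Big|\lesssim(1+m\eta|T^*\theta|)^{-J}.\tag{9}$$
*If also $m\ge m_0$, then*
$$\Big|\int b_i\,d\mu\Big|+m^{-1}\Big|\int\nabla b_i\,d\mu\Big|\lesssim m^{n/4}(1+m\eta|T^*\theta_\tau|)^{-J}E_i(x_0).\tag{10}$$
*The sum over $i$ of the right side of (10) is $O(m^{-n/4}\eta^{-n})$.*

**Proof.** On the patch, $m\arccos(x\cdot\theta)$ equals a constant, plus a linear function of $z$ with gradient of length at least $m\eta|T^*\theta|$, plus a remainder whose derivatives are $O(m\eta^2)=O(1)$. Lemma 1 and integration by parts give (9).

We bound the left side of (10) in two ways. Since $\sqrt m\,\eta\lesssim1$, Lemma 3 and (6) bound it by $m^{n/4}E_i(x_0)$. Next, $\|g_i\|_1\lesssim m^{-n/4}$, and $m\eta|\theta-\theta_\tau|\lesssim1$ on the support of $g_i$. So (9) bounds it by $m^{n/4}(1+m\eta|T^*\theta_\tau|)^{-J}$. Take the geometric mean of these two bounds, with $2J$ in place of $J$.

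Finally, $\sum_\xi E_i\lesssim1$, and the number of cells with $|T^*\theta_\tau|\le t$ is $O((1+t\sqrt m)^n)$. Summing over dyadic multiples $t$ of $1/(m\eta)$ gives
$$\sum_\tau(1+m\eta|T^*\theta_\tau|)^{-J}\lesssim(\sqrt m\,\eta)^{-n}. \qquad ∎$$

### 5.3 Edges

If $g$ is the indicator of a subset of $Q$ with perimeter $\mathsf P$, then for large $N$,
$$\sum_{m>N}\|P_mg\|_2^2\lesssim\mathsf P/N.\tag{11}$$
Indeed, its mollification $\tilde g$ at scale $1/N$ satisfies $\|g-\tilde g\|_2^2\lesssim\mathsf P/N$ and $\|\nabla\tilde g\|_2^2\lesssim N\mathsf P$, and we may apply (3) to $\tilde g$.

**Lemma 6.** *Let $1_D\in\mathcal E$ and let $\eta$ be small. There is a set $D_\eta$ with $|D\triangle D_\eta|\lesssim\eta^2$ and*
$$\sum_i|\langle1_{D_\eta},e_{m,i}\rangle|\lesssim m^{-1-n/4}\eta^{-n},\qquad m_0\le m\le\eta^{-2}.$$

**Proof.** Mollify $F$ at scale $\eta$ with an even kernel. The result $F_\eta$ satisfies
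$$|F-F_\eta|\lesssim\eta^2,\qquad|\nabla F-\nabla F_\eta|\lesssim\eta,\qquad|\partial^vF_\eta|\lesssim\eta^{2-|v|}\quad(|v|\ge2).$$
Let $D_\eta=\{F_\eta>0\}$. The set $D\triangle D_\eta$ lies in $\{|F|\lesssim\eta^2\}$, where $|\nabla F|$ is bounded below. It therefore lies within $O(\eta^2)$ of $\partial D$ and has measure $O(\eta^2)$. In particular $D_\eta\subset B_\rho$.

Let $\mathbf n$ be the outer normal of $D_\eta$. The divergence theorem gives
$$\langle1_{D_\eta},b_i\rangle=-\frac1{m(m+d)}\int_{\partial D_\eta}\mathbf n\cdot(I-xx^T)\nabla b_i\,dS .$$
Split the boundary into $O(\eta^{-n})$ pieces by a smooth partition of unity at scale $\eta$. At a boundary point $x_0$, let $T$ parametrize the tangent plane. The function
$$(z,y)\mapsto\eta^{-2}F_\eta\big(x_0+\eta Tz+\eta^2y\,\mathbf n(x_0)\big)$$
has bounded derivatives of all orders on bounded sets, and its $y$-derivative is bounded away from zero. By the implicit function theorem, each component of $(I-xx^T)\mathbf n\,dS$ on each piece is $\eta^n$ times a patch.

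Lemma 5 now gives the stated bound with $b_i$ in place of $e_{m,i}$. By Theorem 1(a) the difference is negligible. ∎

## 6 Risk of Shrinkage

Soft thresholding of $y\sim N(a,\delta^2)$ at level $t\delta$ has risk at most
$$\delta^2e^{-t^2/2}+\min\big(a^2,(1+t^2)\delta^2\big);\tag{12}$$
see [10, Chapter 8].

### 6.1 Two Critical Scales

Given $\beta\in[0,d]$, define
$$N_0=\epsilon^{-1/(\sigma-\beta\gamma+\alpha+d/2)},\qquad N_1=\epsilon^{-1/(s+\alpha+\beta/2)},\qquad H(N)=N^{-p(s-\beta\gamma)}(\epsilon N^\alpha)^{2-p}.$$
Then $N_0\le N_1$. Using $2-p=2p\gamma$, we find
$$H(N_0)=\epsilon^2N_0^{d+2\alpha},\qquad H(N_1)=\epsilon^2N_1^{\beta+2\alpha}=N_1^{-2s},\qquad\max\{H(N_0),H(N_1)\}=\epsilon^{2r(\beta)}.\tag{13}$$
The function $H$ is a constant times a power of $N$. It is strictly decreasing exactly when $s>(2\alpha+\beta)\gamma$.

The estimators for $\mathcal F$ keep the data unchanged for $m=0$ and for the blocks $N\le N_0$. They estimate the blocks $N>N_1$ by zero. By Lemma 4, these two parts cost $O(H(N_0)+H(N_1))$. For $\beta=d$ we have $N_0=N_1$, so this already proves the upper bound in Theorem 2(c).

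### 6.2 Upper Bounds in Theorem 2

For part (a) take $\beta=\beta_*$. In a block $N_0<N\le N_1$, threshold at $t_N\delta_m$, where
$$t_N^2=2(d+2\alpha+1)\log(N/N_0).$$
The first term of (12) contributes $O(H(N_0)N_0/N)$ in this block. Since $\min(a^2,t^2)\le|a|^pt^{2-p}$, Lemma 4 bounds the second contribution by $O((1+t_N^2)H(N))$. If $H$ is strictly decreasing, the sum over blocks is $O(H(N_0))$. In every case it is $O(\epsilon^{2r(\beta_*)}\log^2(1/\epsilon))$.

For part (b) take $\beta=1$. We use the oracle inequality for complexity-penalized least squares [1]. Given a Euclidean vector $h$ in white noise of level $\delta$, and a dictionary of $L$ vectors $\phi_\lambda$, there is an estimator with risk at most a constant times
$$\min_c\Big\{\Big\|h-\sum_\lambda c_\lambda\phi_\lambda\Big\|^2+\delta^2\big(1+\#\{\lambda:c_\lambda\ne0\}\big)\log(eL)\Big\}.$$
Apply it in each $V_m$ of the intermediate blocks, with the dictionary $\{P_m\psi_\lambda:2^j\le N_1\}$.

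For the block $N$, put $t=\epsilon N^{\alpha+1/2}$. Let $g$ be the sum of the terms $a_\lambda\psi_\lambda$ with $2^j\le N_1$ and $\mu_j|a_\lambda|>t$. The numbers $\mu_j\|a_j\|_p$ are $O(N^{-s})$ and decay geometrically away from $2^j=N$. Hence $t^2$ times the number of terms in $g$ is
$$O(t^{2-p}N^{-sp})=O(H(N)).$$
For the same reason, (7) gives $\|\Pi_N(f-g)\|_2^2\lesssim H(N)+N_1^{-2s}$.

Use $P_mg$ in the oracle inequality for each $m$ in the block. We have $\sum_m\delta_m^2\asymp t^2\le N_1^{-2s}$, so the block costs $O((H(N)+N_1^{-2s})\log(1/\epsilon))$. Summing over the $O(\log(1/\epsilon))$ blocks proves the bound.

### 6.3 Proof of Theorem 3(a)

Put $\bar\epsilon=\epsilon\sqrt{\log(1/\epsilon)}$, $N=\bar\epsilon^{-4/(3d+1)}$ and $\eta=N^{-1/2}$. For $m\le N$, threshold at $t\delta_m$ with $t^2=2(2n+1)\log N$. Estimate the remaining coefficients by zero.

The first term of (12), together with the degrees $m<m_0$, contributes $O(\bar\epsilon^2)$. For the second term use
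$$\min((a+b)^2,\delta^2)\le2a^2+2\delta|b|,$$
where $a$ and $b$ are the coefficients of $1_D-1_{D_\eta}$ and of $1_{D_\eta}$. By Lemma 6 and (11), the risk is at most a constant times
$$\bar\epsilon^2+\eta^2+\sum_{1\le m\le N}\bar\epsilon\,m^{n/2}\,m^{-1-n/4}\eta^{-n}+N^{-1}\ \lesssim\ \bar\epsilon N^{3n/4}+N^{-1}\ \asymp\ N^{-1}. \qquad ∎$$

## 7 Lower Bounds

### 7.1 Hypercubes

**Lemma 7.** *Let $f=f_0+\sum_h\omega_h\phi_h$, a finite sum with independent random signs $\omega_h$.*

*(i) Put $v_\nu=\sum_h\langle\phi_h,e_\nu\rangle^2$. The average risk of every SVD rule is at least a constant times $\sum_\nu v_\nu1\{v_\nu\le\delta_\nu^2\}$.*

*(ii) Suppose that $\sum_h\langle\phi_h,e\rangle^2\le\delta_m^2$ for every unit $e\in V_m$ and every $m$ in a set $\mathcal M$. Then the average risk of every subspace rule is at least a constant times $\sum_{m\in\mathcal M}\sum_h\|P_m\phi_h\|_2^2$.*

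**Proof.** Let $V$ be $V_m$ or the span of $e_\nu$, with noise level $\delta$. Let $\mathsf A\omega$ be the projection of $\sum\omega_h\phi_h$ on $V$, and suppose $\|\mathsf A\|\le\delta$. Up to a known shift, the data in $V$ have the law of $\mathsf A(\omega+z')+z''$. Here $z'$ is standard normal and $z''$ is independent normal with covariance $\delta^2I-\mathsf A\mathsf A^*$.

Revealing $\omega+z'$ can only lower the Bayes risk. Given $\omega+z'$, the signs are independent, each with expected conditional variance equal to an absolute constant $c_0>0$. So the risk in $V$ is at least $c_0\operatorname{tr}\mathsf A^*\mathsf A$. This proves (ii), and proves (i) for coordinatewise rules.

Now take a windowed rule. With probability $P(z_\nu\le-1)$, the noise is at least $\delta_\nu$ in size and opposite in sign to $f_\nu$. Then every $w_\nu\in[0,1]$ has error at least $\min(|f_\nu|,\delta_\nu)$. Thus, for fixed $f$,
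$$E(w_\nu y_\nu-f_\nu)^2\gtrsim\min(f_\nu^2,\delta_\nu^2).\tag{14}$$
By symmetry and the Paley–Zygmund inequality, $P(f_\nu^2\ge v_\nu/2)\ge1/24$. This completes (i). ∎

### 7.2 From Eigenfunction Bounds to Risk Bounds

The next result applies to any injective compact operator on an $L^2$ space containing $L^2(Q)$. The index $\alpha>0$ in (1) may be arbitrary.

**Theorem 4.** *Let $0\le\beta\le d$ and $\bar p>2$, and let $Q'\subset Q$ be a cube. Suppose that for each large $N=2^j$ a singular system has a set $\mathcal J_N$ of indices with these properties.*

*(H1) $\#\mathcal J_N\lesssim N^d$, and $k_\nu\lesssim N^{-\alpha}$ for $\nu\in\mathcal J_N$.*

*(H2) $\sum_{\nu\in\mathcal J_N}\langle\psi_\lambda,e_\nu\rangle^2\ge1/2$ for every level-$j$ wavelet supported in $Q'$.*

*(H3) $\|e_\nu\|_{L^{\bar p}(Q')}\lesssim N^{(d-\beta)(1/2-1/\bar p)}$ for $\nu\in\mathcal J_N$.*

*Then every SVD rule in this system has maximum risk over $\mathcal F$ at least $c\,\epsilon^{2r(\beta)}$. The constant $c>0$ depends on the system only through the constants in (H1)–(H3).*

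**Proof.** Let $\Lambda'$ index the wavelets in (H2), and let $L=\#\Lambda'\asymp N^d$. Put $\pi_{\lambda\nu}=\langle\psi_\lambda,e_\nu\rangle^2$. Sums over $\nu$ run over $\mathcal J_N$. Bessel's inequality gives $\sum_\lambda\pi_{\lambda\nu}\le1$ and $\sum_\nu\pi_{\lambda\nu}\le1$. Hölder's inequality and the bounded overlap of the wavelet supports give
$$\sum_\lambda\pi_{\lambda\nu}^{\bar p/2}\lesssim N^{-d(\bar p/2-1)}\|e_\nu\|^{\bar p}_{L^{\bar p}(Q')}\lesssim N^{-\beta(\bar p/2-1)}.$$

Let $1\le h\le\min(L,N^{d-\beta})$. Choose an $h$-element subset $\mathcal S\subset\Lambda'$ uniformly at random, and put $u_\nu=\sum_{\lambda\in\mathcal S}\pi_{\lambda\nu}$. By (H2), $\sum_\nu u_\nu\ge h/2$.

Set $x=tN^{-\beta}$, with $t$ a large constant. If $\lambda\in\mathcal S$ and $u_\nu>2x$, then either $\pi_{\lambda\nu}>x$ or $u_\nu-\pi_{\lambda\nu}>x$. Given $\lambda\in\mathcal S$, the mean of $u_\nu-\pi_{\lambda\nu}$ is at most $h/L$. Therefore
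$$E\sum_\nu u_\nu1\{u_\nu>2x\}\le\frac hL\sum_{\lambda,\nu}\Big(\pi_{\lambda\nu}^{\bar p/2}x^{1-\bar p/2}+\pi_{\lambda\nu}\frac h{Lx}\Big)\lesssim h\big(t^{1-\bar p/2}+t^{-1}\big).$$
For a large fixed $t$, some $\mathcal S$ thus satisfies $\sum_\nu u_\nu1\{u_\nu\le2tN^{-\beta}\}\ge h/4$.

Apply Lemma 7(i) to the functions $a\psi_\lambda$, $\lambda\in\mathcal S$, where $a=c'\epsilon N^{\alpha+\beta/2}$ and $c'$ is small. By (H1), $2ta^2N^{-\beta}\le\delta_\nu^2$. So the average risk is at least a constant times $a^2h$. The hypercube lies in $\mathcal F$ provided $ah^{1/p}\le CN^{-s}$. This holds, for small $c'$, in each of two cases:

- $N\le N_1<2N$ and $h=1$. Then $a^2h\asymp H(N_1)$.
- $N\le N_0<2N$ and $h\asymp N^{d-\beta}$. Then $a^2h\asymp H(N_0)$.

Now use (13). ∎

### 7.3 Lower Bounds in Theorem 2

For a wavelet at level $N=2^j$ we have $\|\psi_\lambda\|_1\lesssim N^{-d/2}$ and $\|\nabla\psi_\lambda\|_2\lesssim N$. By (4) and (3),
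$$\|P_m\psi_\lambda\|_2^2\lesssim(m+1)^nN^{-d},\qquad\sum_{m>A_1N}\|P_m\psi_\lambda\|_2^2\lesssim A_1^{-2}.\tag{15}$$
So for a large constant $A_1$, the degrees $N/A_1\le m\le A_1N$ carry at least half of its energy. With these degrees, (H1) and (H2) hold in every singular system.

**Part (a).** Lemma 2 is (H3) with $\beta=\beta_*$. Apply Theorem 4.

**Part (b).** Take $\beta=1$. In the above range of degrees, the operators $X_\lambda=P_m\psi_\lambda\otimes P_m\psi_\lambda$ have norms at most $R=C'/N$, with $C'\ge1$. Their sum over the level-$j$ wavelets in $Q$ is at most the identity. Put each such wavelet in $\mathcal S$ independently, with probability $1/N$.

The matrix Chernoff bound [19] applies to independent positive semidefinite matrices with norms at most $R$ and with total mean at most $RI$. It gives
$$P\Big(\Big\|\sum_{\lambda\in\mathcal S}X_\lambda\Big\|\ge xR\Big)\le e^{2-x}\dim V_m .$$
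Hence some $\mathcal S$ with $\#\mathcal S\asymp N^{d-1}$ has $\|\sum_{\mathcal S}X_\lambda\|\lesssim N^{-1}\log N$ for all these degrees. The same bound holds for a single wavelet.

Apply Lemma 7(ii) with amplitude $a=c'\epsilon N^{\alpha+1/2}(\log N)^{-1/2}$. Use $\mathcal S$ at $N\asymp N_0$, and a single wavelet at $N\asymp N_1$. As in Theorem 4, both hypercubes lie in $\mathcal F$. The resulting lower bounds are of order $H(N_0)/\log N_0$ and $H(N_1)/\log N_1$.

**Part (c).** Choose a closed cube $Q'\subset Q$ that avoids the origin. For $x\in Q'$ put
$$\Phi(\vartheta)=\arccos(|x|\cos\vartheta),\qquad\omega=\big||x|-l/m\big|.$$
By Lemma 1, a Zernike function $e$ with indices $(m,l)$ is bounded at $x$ by $m^{1/2}$ times a sum of absolute values of integrals $\int a(\vartheta)e^{\mathrm i(\pm m\Phi+l\vartheta)}d\vartheta$, with $\|a\|_{C^1}\lesssim1$. Direct calculation gives
$$\Phi''=\frac{|x|(1-|x|^2)\cos\vartheta}{(1-|x|^2\cos^2\vartheta)^{3/2}},\qquad0\le|x|-|\Phi'|\le\cos^2\vartheta .$$

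Where $\cos^2\vartheta\ge\omega/2$, van der Corput's second derivative test [17, Chapter VIII] gives $O(m^{-1/2}\omega^{-1/4})$. The remaining set consists of four arcs of length $O(\sqrt\omega)$. On each, the derivative of the phase is monotone and at least $m\omega/2$ in size. These arcs contribute
$$O\big(\min\{\sqrt\omega,(m\omega)^{-1}\}\big)=O(m^{-1/2}\omega^{-1/4}).$$
Thus $|e(x)|\lesssim\big||x|-l/m\big|^{-1/4}$, and $\|e\|_{L^3(Q')}\lesssim1$. This is (H3) with $\beta=2$ and $\bar p=3$. ∎

### 7.4 Proof of Theorem 3(b)

Write $x=(x_1,x')$. Choose a smooth $F_0$ such that $D_0=\{F_0>0\}$ has closure in the interior of $Q$, and $F_0(x)=u_0-x_1$ near some point $(u_0,y_0)$. We may arrange that $F_0$ satisfies the bounds defining $\mathcal E$ with $A/2$ in place of $A$.

Let $N$ be large and $\eta=N^{-1/2}$. Take a $3\eta$-separated set of $\asymp\eta^{-n}$ points $y_h$ in a small fixed ball about $y_0$. Fix a smooth nonzero $\varphi\ge0$, supported in the unit ball and with small $C^2$ norm. Let $\phi_h$ be the indicator of
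$$\big\{u_0\le x_1<u_0+\eta^2\varphi((x'-y_h)/\eta)\big\}.$$
Adding any subset of the $\phi_h$ to $1_{D_0}$ gives a member of $\mathcal E$. Indeed, we may add to $F_0$ the corresponding functions $\eta^2\varphi((x'-y_h)/\eta)$, multiplied by a fixed cutoff in $x_1$. So we have a hypercube in $\mathcal E$ with directions $\phi_h/2$, and $\|\phi_h\|_2^2\asymp\eta^{n+2}$.

The measure $\phi_h\,dx$ is $\eta^{n+2}$ times an average of patches. They have base point $x_h=(u_0,y_h)$, with $Tz=(0,z)$ and $X(z)=(t\varphi(z),0)$ for $0\le t\le1$.

*Location of the energy.* For $1\le m\le N$, (2) and (9) give
$$\|P_m\phi_h\|_2^2\lesssim m^n\eta^{2n+4}(m\eta)^{-n}\asymp\|\phi_h\|_2^2/N .$$
The same bound for $m=0$ is immediate. The perimeter of the bump is $O(\eta^n)$, so by (11) the degrees above $A_1N$ carry $O(\|\phi_h\|_2^2/A_1)$. Fix $A_1$ large. Then the degrees
$$\mathcal M=\{m:N/A_1\le m\le A_1N\}$$
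carry at least half the energy of each $\phi_h$.

*Size in one subspace.* Fix $m\in\mathcal M$, and consider the matrix $(\langle\phi_h,b_i\rangle)$, with $i$ running over the whole frame. By Lemma 5, its absolute sums over $i$ are $O(\eta^{n+2}N^{n/4})$. We claim the same for its absolute sums over $h$.

At $\theta=(\pm1,0)$, the spherical gradient of $\arccos((u_0,y)\cdot\theta)$ is $-(0,y)/\sqrt{1-u_0^2}$. By continuity, this gradient is a bi-Lipschitz function of $y$ for all $\theta$ in fixed neighborhoods of these two poles. If $\theta_\tau$ lies in one of those neighborhoods, the points $\Xi_\tau(x_h)$ are separated by a constant times $\sqrt m\,\eta\asymp1$. Then $\sum_hE_i(x_h)\lesssim1$. For any other cell, the factor $(1+m\eta|T^*\theta_\tau|)^{-J}$ in (10) is $O(\eta^J)$, which absorbs the number of indices $h$. In both cases (10) proves the claim.

Schur's test and (5) now give, for every unit $e\in V_m$,
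$$\sum_h\langle\phi_h,e\rangle^2\lesssim\eta^{2n+4}N^{n/2}=N^{-2-n/2}.$$
We have $\delta_m^2\asymp\epsilon^2N^n$. So the left side is at most $\delta_m^2$ if $N$ is a sufficiently large constant times $\epsilon^{-4/(3n+4)}$. Both parts of Lemma 7 then apply. They give a lower bound of order
$$\sum_h\|\phi_h\|_2^2\asymp\eta^2\asymp\epsilon^{4/(3d+1)}. \qquad ∎$$

### 7.5 Proof of Theorem 3(c)

Take $f=1_{D_0}$. At fine levels, every wavelet with $a_\lambda\ne0$ is supported in $Q$. Unbiasedness at the function $\psi_\lambda$ and the Cauchy–Schwarz inequality show that $y_\lambda$ has standard deviation at least $\epsilon/\|K\psi_\lambda\|_2$. By the first bound in (15),
$$\|K\psi_\lambda\|_2^2\lesssim\sum_{m\le2^j}2^{-jd}+2^{-jn}\lesssim2^{-2j\alpha}.$$

Also $|a_\lambda|\lesssim2^{-jd/2}$. Choose $j_0$ with $2^{j_0}\asymp\epsilon^{-2/(2d-1)}$. For $j\ge j_0$, each $|a_\lambda|$ is then at most a constant times the standard deviation of $y_\lambda$. The argument for (14) uses only the marginal law of each statistic, so the risk is at least a constant times
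$$\sum_{j\ge j_0}\|a_j\|_2^2=\|f-f_{<j_0}\|_2^2 .$$
The partial sum $f_{<j_0}$ has Lipschitz constant $O(2^{j_0})$, whereas $f$ jumps by one across a fixed flat piece of $\partial D_0$. The last expression is therefore at least a constant times $2^{-j_0}$. ∎

## 8 Discussion

### 8.1 Extensions

Theorem 4 shows that the barrier $\beta_*$ is not special to tomography. It also shows that high multiplicity alone does not bring a gain.

**Corollary 1.** *Let $K=(1-\Delta)^{-\alpha/2}$, $\alpha>0$, on a closed Riemannian manifold of dimension $d\ge2$. Let $Q$ lie in a chart in which volume is Lebesgue measure. Every SVD rule, in every singular system, has maximum risk over $\mathcal F$ at least a constant times $\epsilon^{2r(\beta_*)}$. On the standard flat torus, the same holds with $\beta_*$ replaced by any $\beta\in[0,d)$, the constant depending on $\beta$.*

**Proof.** Let $\mathcal J_N$ index the eigenvalues of $\sqrt{-\Delta}$ in $[N/A_1,A_1N]$. Weyl's law gives (H1). The local Weyl bound says that $\sum e_\nu(x)^2\lesssim(1+\mu)^d$, the sum being over eigenvalues at most $\mu$. Together with $\|\nabla\psi_\lambda\|_2\lesssim N$, it gives (H2) as in (15). Sogge's theorem gives (H3) with $\beta=\beta_*$.

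On the torus, the discrete restriction theorem of Bourgain and Demeter [2, Theorem 2.2] gives $\|e_\nu\|_{\bar p}\le C_tN^t$ for every $t>0$, with $\bar p=2(d+1)/(d-1)$. This is (H3) for every $\beta<d$. ∎

For this periodic deconvolution problem, then, no singular system improves the linear exponent. With $\alpha=(d-1)/2$, the operator has the same degree of ill-posedness as the Radon transform. The degree of ill-posedness determines the exponents $r(0)$ and $r(d)$ of [7], but it does not determine the rate of nonlinear SVD inversion.

### 8.2 Limitations

The support must stay inside the ball. Section 3.3 removes the redundancy of the frame by using singular functions that are negligible on $B_\rho$, and this fails when $\rho=1$.

The lower bounds for SVD and subspace rules use the loss on the whole ball, where the singular functions are orthogonal. We do not claim them for loss restricted to $Q$.

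Theorem 3(c) concerns the wavelet rules defined in Section 4.1. It says nothing against directional frames. Finally, we have not determined the exact logarithmic factors, and we offer no fast algorithm for the beam system.

### 8.3 Precedents

The SVD in Section 2 is classical [6]. Johnstone and Silverman [12] showed that linear SVD methods attain minimax rates in tomography over ellipsoids. Kerkyacharian and coauthors [13, 14] overcame the poor localization of the singular functions by combining many singular subspaces into needlets. Candès and Donoho [3] studied edges in the plane. They gave the rates $\epsilon^{1/2}$ for traditional linear methods, $\epsilon^{2/3}$ for wavelets, and essentially $\epsilon^{4/5}$ for curvelets. Our planar rate $\epsilon^{4/7}$ lies between the first two. We know of no earlier determination of the rate of shrinkage optimized over the singular system.

The tools also have precedents. Gaussian beams are the standard extremal examples for Sogge's estimate [16], and Han [9] used them to construct orthonormal families of concentrated harmonics, of positive density, on the two-sphere. The frame in Section 3.1 is the painless construction of Daubechies, Grossmann and Meyer [5]. Section 3.3 is a quantitative form of Naimark dilation. The parabolic scaling of beams and patches is that of wave packets [4] and curvelets [3]. The hypercube and thresholding arguments follow the methods of Donoho and Johnstone [8].

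## References

[1] L. Birgé and P. Massart (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

[2] J. Bourgain and C. Demeter (2015). The proof of the $l^2$ decoupling conjecture. *Ann. of Math.* **182**, 351–389.

[3] E. J. Candès and D. L. Donoho (2002). Recovering edges in ill-posed inverse problems: optimality of curvelet frames. *Ann. Statist.* **30**, 784–842.

[4] A. Córdoba and C. Fefferman (1978). Wave packets and Fourier integral operators. *Comm. Partial Differential Equations* **3**, 979–1005.

[5] I. Daubechies, A. Grossmann and Y. Meyer (1986). Painless nonorthogonal expansions. *J. Math. Phys.* **27**, 1271–1283.

[6] M. E. Davison (1981). A singular value decomposition for the Radon transform in $n$-dimensional Euclidean space. *Numer. Funct. Anal. Optim.* **3**, 321–340.

[7] D. L. Donoho (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.* **2**, 101–126. Section and theorem numbers refer to the report of April 1992.

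[8] D. L. Donoho and I. M. Johnstone (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26**, 879–921.

[9] X. Han (2016). Spherical harmonics with maximal $L^p$ $(2<p\le6)$ norm growth. *J. Geom. Anal.* **26**, 378–398.

[10] I. M. Johnstone (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft.

[11] I. M. Johnstone and D. Paul (2013). Adaptation in a class of linear inverse problems. arXiv:1310.7149.

[12] I. M. Johnstone and B. W. Silverman (1990). Speed of estimation in positron emission tomography and related inverse problems. *Ann. Statist.* **18**, 251–280.

[13] G. Kerkyacharian, G. Kyriazis, E. Le Pennec, P. Petrushev and D. Picard (2010). Inversion of noisy Radon transform by SVD based needlets. *Appl. Comput. Harmon. Anal.* **28**, 24–45. Numbering as in arXiv:0809.3332.

[14] G. Kerkyacharian, E. Le Pennec and D. Picard (2012). Radon needlet thresholding. *Bernoulli* **18**, 391–433.

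[15] N.-Y. Lee and B. J. Lucier (2001). Wavelet methods for inverting the Radon transform with noisy data. *IEEE Trans. Image Process.* **10**, 79–94.

[16] C. D. Sogge (1988). Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. *J. Funct. Anal.* **77**, 123–138.

[17] E. M. Stein (1993). *Harmonic Analysis.* Princeton University Press.

[18] G. Szegő (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

[19] J. A. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.
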